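\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pdet}{{\det}^{+}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cN}{{\cal N}}
\newcommand{\Pmin}{\underline{P}_{\Sigma}}
\begin{document}

\title{Optimal Confidence Sets for the Mean of a Multivariate Normal
Distribution from Any Number of Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small a confidence set for a $p$-variate normal mean can be when the
covariance matrix is unknown and the sample size $n$ may be far below $p$. Size
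is measured by the radius of the ball of equal volume. We find the optimal
radius, up to a constant factor, for every $n\ge2$, every $p$ and every
covariance matrix. It is an explicit function of two elementary symmetric
polynomials in the eigenvalues, and it shows that ignorance of the eigenvalues
costs exactly one observation. When $n$ and $p$ grow, at arbitrary rates, the
constant factor can be removed. One ellipsoid with exact coverage is within
$1+o(1)$ of every competitor, of any shape, that is told the eigenvalues and is
given slightly fewer observations. Any deficit of larger order than $\log n$
will do, and no condition is placed on the covariance matrix.
\end{abstract}

\section{Introduction and main result}

Let $X_1,\dots,X_n$ be independent $\cN_p(\mu,\Sigma)$, with $\Sigma$ positive
definite and otherwise unknown. Call a (possibly randomized) confidence set
{\it proper} if it covers $\mu$ with probability at least $1-\alpha$ for all
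$(\mu,\Sigma)$. Hotelling's ellipsoid requires $n>p$, but bounded proper sets
exist even when $n=1$. For $p=1$ this goes back to Abbott and Rosenblatt (1962).
Portnoy (2017, 2019) studied the minimax interval, and showed that the ball
$\{|\mu|\le c|X_1|\}$ is proper in any dimension if $c$ is large. Indeed,
projecting $X_1$ on $\mu$ gives, for $c>1$ and $Z\sim\cN(0,1)$,
\begin{equation}\label{one}
P\{|\mu|>c|X_1|\}\le\sup_\sigma P\{|1+\sigma Z|<1/c\}\le\frac1{2(c-1)} .
\end{equation}
(The value $c=3.85\,\alpha^{-1/p}$ in Theorem 3 of Portnoy (2017) is too small
in general. As $\Sigma\to\mu\mu'$, the left side of \eqref{one} tends to
$P\{|1+Z|<1/c\}$ in every dimension. For $\alpha=.05$ and $p=4$ this is $.059$.)
Portnoy and DasGupta (2024) extended the construction to samples smaller than
the dimension. Here we determine how small such sets can be.

Let $\omega_p$ be the volume of the unit ball, and put
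$\rad\cC=({\rm vol}\,\cC/\omega_p)^{1/p}$. Write $\Pmin$ for the infimum of a
probability under $(\mu,O\Sigma O')$, over all $\mu$ and all orthogonal $O$. The
infimum only excludes lucky guesses of the mean and the eigenvectors. It has no
effect for sets equivariant under translations and rotations.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, let $e_j$ be
their $j$th elementary symmetric polynomial, and let $\bar e_j=e_j/\binom pj$.
Define
\begin{equation}\label{T}
T_j=\Big\{\bar e_j\,(\bar e_{j+1}/\bar e_j)^{p-j}\Big\}^{1/p}\quad(0\le j<p),
\qquad T_j=(\det\Sigma)^{1/p}\quad(j\ge p).
\end{equation}
By Newton's inequalities $\log\bar e_j$ is concave in $j$, and $p\log T_j$ is
its linear extrapolation from $j,j+1$ to $p$. So $T_j$ decreases from the
arithmetic mean of the eigenvalues at $j=0$ to their geometric mean at $j=p-1$.

\begin{theorem}\label{order}
Given $\alpha,\delta\in(0,1)$, there is $c=c(\alpha,\delta)$ such that the
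following statements hold for every $p$.

{\rm(a)} For $n\ge2$ there is a proper set with
$P\{\rad\cC\le c\sqrt{pT_{n-2}/n}\,\}\ge1-\delta$ for all $(\mu,\Sigma)$.

{\rm(b)} For $n\ge2$, every proper set has
$\Pmin\{\rad\cC\le c^{-1}\sqrt{pT_{n-2}/n}\,\}\le\alpha+\delta$ for every
$\Sigma$.

{\rm(c)} If the eigenvalues are known, so that coverage is required only at the
matrices $O\Sigma O'$, then {\rm(a)} and {\rm(b)} hold for $n\ge1$ with
$T_{n-1}$ in place of $T_{n-2}$.

{\rm(d)} For $n\ge1$ there is a proper set, not using the eigenvalues, with
$P\{\rad\cC\le c\sqrt{pT_{n-1}/n}\,\}\ge1-\delta$ whenever
$n\mu'\Sigma^{-1}\mu\le1$.
\end{theorem}

Thus the whole spectrum is worth exactly one observation, and the
single-observation device \eqref{one} wins that observation back near the
origin. For $2\le n\le p$ the ratio $T_{n-2}/T_{n-1}$ can be arbitrarily large.
As an example of the formula, let $\lambda_a=a^{-2}$ and $p\to\infty$. Then
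$e_j\to\pi^{2j}/(2j+1)!$, and the optimal radius has order $1/n$. A ball about
$\bar X$ needs order $1/\sqrt n$.

Much of the literature on small confidence sets takes $\Sigma$ to be known, at
least up to a scalar; see Tseng and Brown (1997) and Efron (2006). For $n>p$,
invariance under the triangular group gives sets that are minimax for expected
volume relative to $(\det\Sigma)^{1/2}$ (Hooper, 1982). That reduction does not
apply when $n\le p$, and it does not find the optimum at each spectrum. Gerard
(2026) uses a prior guess as an extra observation when $p=1$. Gao et al.\ (2025)
measure size as we do, for sets containing a given share of an arbitrary
distribution, but with $n$ of order at least $p^2$. Ledoit and P\'ech\'e (2011)
found the best rotation-equivariant estimator of $\Sigma$ when $n/p$ and the
spectrum converge. This suggests a shape for an ellipsoid, but gives no lower
bound for sets of other shapes. We know of no earlier optimality theorem for the
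volume when $n\le p$.

Theorem \ref{order} is proved in Section 2. Section 3 replaces the factor $c$ by
$1+o(1)$ for large $n$ and $p$, again for every $\Sigma$. Section 4 evaluates
the sharp radius, and shows that the Ledoit--P\'ech\'e formula gives its limit
in their setting.

\section{Optimal Order for Every Sample Size}

Throughout, $C$ denotes absolute constants, and the symbols $O$, $o$, $O_p$,
$o_p$ are uniform in all parameters. Put $m=n-1$. The Helmert transformation
turns the sample into $\bar X$ and contrasts $G_1,\dots,G_m$. These and
$G_0=\sqrt n(\bar X-\mu)$ are independent $\cN_p(0,\Sigma)$. Continue the
sequence with further copies, and write $G_i=\Sigma^{1/2}Z_i$.

For a given $j\ge0$ let $r=\min(j,p)$ and $S_j=\sum_{i=1}^jG_iG_i'$. This matrix
has positive eigenvalues $s_1>\dots>s_r$, with product $\pdet S_j$ and unit
eigenvectors $u_i$. Let $S_j^+$ be its pseudo-inverse and $\Pi_0$ the projection
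on its null space. Let the columns of $Q$ be an orthonormal basis for the span
of $Z_1,\dots,Z_j$. Then
\[
\pdet S_j=V_jW_j,\qquad V_j=\det(Q'\Sigma Q),\qquad W_j=\pdet\sum_{i=1}^jZ_iZ_i' .
\]
Here $W_j$ is independent of $V_j$, and is a product of $r$ independent
chi-squares whose degrees of freedom descend from $\max(j,p)$. Write
$(j)_r=j!/(j-r)!$. Since $\log i-2/i\le E\log\chi^2_i\le\log i$,
\begin{equation}\label{W}
EW_j=(j)_r\binom pr,\qquad 0\le\log EW_j-E\log W_j\le C\log(r+2).
\end{equation}
We use the bounds $(j)_r\ge(j/e)^r$ and
$d^{-d/2}\le\omega_d\le(2\pi e/d)^{d/2}$. Also, if $Z$ is a standard normal
vector and $B\neq0$ is positive semidefinite, then $Y=Z'BZ/\tr B$ is a convex
combination of $\chi^2_1$ variables. Jensen's inequality gives
\begin{equation}\label{quad}
EY^{-1/4}\le C,\qquad 1/C\le EY^{1/4}\le1 .
\end{equation}
In particular $\log Y$ has uniformly exponential tails. Three lemmas come first.

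\begin{lemma}\label{det}
$E\pdet S_j=(j)_r\,e_r$ and $E|\log(V_j/\bar e_r)|\le C\log(r+2)$.
\end{lemma}

\begin{proof}
For $j\ge p$ we have $V_j=\det\Sigma$. For $j<p$ take $\Sigma$ diagonal. By the
Cauchy--Binet formula, $\pdet S_j/e_j$ is a convex combination of squared
determinants of $j\times j$ standard normal matrices. So its mean is $j!$, and
the mean of its logarithm is at least $\log j!-C\log(j+2)$. By \eqref{W},
$EV_j=\bar e_j$ and $E\log(V_j/\bar e_j)\ge-C\log(j+2)$. The first of these
bounds the mean of the positive part of $\log(V_j/\bar e_j)$ by 1.
\end{proof}

Let $w_1>w_2>\cdots$ be the positive eigenvalues of $S_{j+1}$, with unit
eigenvectors $v_i$, and put $\theta_i^2=(v_i'G_{j+1})^2/w_i$. The law of the
matrix $(G_1,\dots,G_{j+1})$ is invariant under orthogonal multiplication on the
right. Hence $(\theta_i^2)$ is independent of $S_{j+1}$, and is distributed as
the first $\min(j+1,p)$ squared coordinates of a uniform unit vector in
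${\mathbb R}^{j+1}$. The next lemma says that Hotelling's statistic on the
leading sample principal components is no larger than on fixed coordinates.

\begin{lemma}\label{pc}
For all $l\le r$,
\[
H_l\equiv\sum_{i\le l}\frac{(u_i'G_{j+1})^2}{s_i}\le
\frac{\sum_{i\le l}\theta_i^2}{1-\sum_{i\le l}\theta_i^2}.
\]
\end{lemma}

\begin{proof}
The determinant of an $l$-dimensional compression is at most the product of the
$l$ largest eigenvalues. Compressing $S_{j+1}$ to $u_1,\dots,u_l$ gives
$(1+H_l)\prod_{i\le l}s_i\le\prod_{i\le l}w_i$. Compressing $S_j$ to
$v_1,\dots,v_l$ gives
$(1-\sum_{i\le l}\theta_i^2)\prod_{i\le l}w_i\le\prod_{i\le l}s_i$.
\end{proof}

Put $\kappa_j=e_j/e_{j-1}$. This decreases in $j$, and
$\bar e_j/\bar e_{j-1}=j\kappa_j/(p-j+1)$. Such ratios give the projection error
under determinantal sampling (Deshpande et al., 2006). We need them for Gaussian
sampling, with no condition on the spectrum.

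\begin{lemma}\label{resid}
For $1\le j\le p$, $\log(\kappa_j\tr S_j^+)=O_p(1)$. For $0\le j<p$, both
$\log|\Pi_0G_{j+1}|^2$ and $\log\tr(\Pi_0\Sigma)$ equal
$\log\{(j+1)\kappa_{j+1}\}+O_p(1)$.
\end{lemma}

\begin{proof}
The Gram matrix of $G_1,\dots,G_j$ is $A=\sum_a\lambda_az_az_a'$, with $z_a$
independent $\cN_j(0,I)$. Put $\phi=\tr A^{-1}=\tr S_j^+$. The Cauchy--Schwarz
inequality and the Gauss--Markov theorem give
\begin{equation}\label{var}
1/\phi=\min\{\tr B'AB:\tr B=1\},\qquad
\phi=\min\Big\{\sum_a|y_a|^2/\lambda_a:\sum_ay_az_a'=I\Big\}.
\end{equation}
So $E\phi^{1/4}$ is a symmetric, convex, decreasing function of the eigenvalues.
It cannot decrease if an eigenvalue is replaced by 0, or if two are {\it merged},
that is, replaced by their sum and 0. The same is true of $E\phi^{-1}$ as a
function of the reciprocals $1/\lambda_a$. Scale so that $\kappa_j=1$.

Part 1: by merging and discarding we can reach $j+l$ non-zero eigenvalues, for
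some $l\ge0$, whose reciprocals sum to at most $8(l+2)$.

A sum of independent Bernoulli variables with means
$\pi_a=\lambda_a/(1+\lambda_a)$ has probabilities proportional to $e_i$, so its
modes include $j-1$ and $j$. Every mode of such a sum is within 1 of the mean
(Darroch, 1964), and thus $\sum\pi_a\ge j-1$. Let $h$ be the number of
eigenvalues that are at least $1/4$, and let $u$ be the sum of $1-\pi_a$ over
these. Let $v$ be the sum of the other eigenvalues. Then $h\ge j-1+u-v$.

Greedy merging of the small eigenvalues produces at least $\lfloor2v\rfloor$
values in $[1/4,1/2)$. Keep $\lfloor2v\rfloor$ of them, and the $h$ large
eigenvalues. The reciprocals sum to at most $5u+8v$, and
\[
l=h+\lfloor2v\rfloor-j\ge u-v-1+\lfloor2v\rfloor>u+v-2 .
\]
If $h\ge j$ then $l\ge0$. If $h<j$, every monomial of $e_j$ contains a small
eigenvalue, so $e_j\le ve_{j-1}$. Then $v\ge1$, and the display again gives
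$l\ge0$.

Part 2: $E\phi^{1/4}\le C$. Use the $j+l$ eigenvalues of Part 1, let
$B=\sum z_az_a'$ over their indices, and take $y_a=B^{-1}z_a$ in \eqref{var}. By
exchangeability, $E(\phi\mid B)\le8(l+2)\tr B^{-1}/j$. For an independent
$Z\sim\cN_j(0,I)$, the form $Z'B^{-1}Z$ is a ratio $\chi^2_j/\chi^2_{l+1}$ of
independent variables. So \eqref{quad} gives
$E(\tr B^{-1})^{1/4}\le C\{j/(l+1)\}^{1/4}$, as required.

Part 3: $E\phi^{-1}\le16$. The reciprocals have $\kappa_{p-j+1}=1$, so apply
Part 1 to them. This leaves $j-1-l$ infinite eigenvalues, and the finite ones
sum to at most $8(l+2)$. Let $\Pi$ project on the orthogonal complement of the
$z_a$ having infinite eigenvalues. It has rank $l+1$. Taking $B=\Pi/(l+1)$ in
\eqref{var} gives $E\phi^{-1}\le8(l+2)/(l+1)$.

This proves the first claim. Now let $A$ be the Gram matrix of
$G_1,\dots,G_{j+1}$. Then $|\Pi_0G_{j+1}|^{-2}$ is a diagonal entry of $A^{-1}$,
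which by rotation invariance is distributed as $Z'A^{-1}Z/|Z|^2$. The remaining
claims follow from the first one and \eqref{quad}.
\end{proof}

All lower bounds use the following Hunt--Stein reduction. In the {\it mixture
model}, $\Sigma$ is replaced by $O\Sigma O'$ with $O$ Haar distributed. Let
$\mu$ also be uniform on a large ball. As the ball grows, the joint law of
$(\bar X,O,G_0,\dots,G_m)$ becomes arbitrarily close in total variation to the
law in which $\bar X$ is uniform on the ball and independent of the rest. Under
that law, condition on $\bar X$ and on any randomization. The event
$\{\mu\in\cC,\ \rad\cC\le t\}$ becomes $\{G_0\in\cK\}$, where
\begin{equation}\label{K}
\cK=\cK(G_1,\dots,G_m),\qquad{\rm vol}\,\cK\le\omega_p(\sqrt n\,t)^p .
\end{equation}
Namely, $\cK=\sqrt n(\bar X-\cC)$ if $\rad\cC\le t$, and $\cK$ is empty
otherwise. So a bound on $P\{G_0\in\cK\}$ in the mixture model, valid for all
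such $\cK$, also bounds $\Pmin\{\mu\in\cC,\ \rad\cC\le t\}$.

\medskip

\begin{proof}[Proof of Theorem \ref{order}]
Take $j=m$, and note that $G_0$ may replace $G_{m+1}$ in the lemmas. The letter
$K$ denotes constants depending only on $\alpha$ and $\delta$.

Part 1: the upper bounds. Writing $x=\sqrt n(\bar X-\mu)$, let
\begin{equation}\label{set}
\cC=\Big\{\mu:\ \sum_{i\le r}(m-i+1)^2\frac{(u_i'x)^2}{s_i}\le b\,mr,\quad
|\Pi_0x|^2\le b\,\zeta\Big\}.
\end{equation}
The second condition is omitted if $m\ge p$. Otherwise take
\[
\zeta=m/\tr S_m^+\ \mbox{ for (a)},\qquad\zeta=n\kappa_n\ \mbox{ for (c)},\qquad
\zeta=n|\Pi_0\bar X|^2\ \mbox{ for (d)}.
\]
Represent the uniform vector in Lemma \ref{pc} as $\xi/|\xi|$ with
$\xi\sim\cN_{m+1}(0,I)$. Let $M$ be the maximum over $h$ of $h$ divided by the
sum of the last $h$ squared coordinates. The strong law gives $M=O_p(1)$. Also
$H_l\le M\chi^2_r/(m+1-l)$, where $\chi^2_r=\sum_{i\le r}\xi_i^2$. After
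summation by parts, the sum in \eqref{set} at the true $\mu$ is at most
$2mM\chi^2_r=O_p(mr)$.

Next, $|\Pi_0G_0|^2=O_p(\zeta)$. For (a) and (c) this follows from Lemma
\ref{resid} and $\kappa_{m+1}\le\kappa_m$. For (d), condition on $S_m$ and apply
\eqref{one} to the single observation $\Pi_0\bar X$. So some $b=b(\alpha)$ gives
coverage at least $1-\alpha$. The volume satisfies
\[
n^{p/2}\,{\rm vol}\,\cC=\frac{\omega_r(bmr)^{r/2}(\pdet S_m)^{1/2}}{(m)_r}\;
\omega_{p-r}(b\zeta)^{(p-r)/2}.
\]
By Lemma \ref{det} and Markov's inequality, with probability at least
$1-\delta/2$ this is at most $K^p[\bar e_r\{\zeta/(p-r)\}^{p-r}]^{1/2}$. That
settles the case $m\ge p$.

Let $m<p$. By Lemma \ref{resid}, $\zeta/(p-m)$ is $O_p(\bar e_m/\bar e_{m-1})$
in (a), and $O_p(\bar e_{m+1}/\bar e_m)$ in (c) and (d). For (d) we used
$\zeta\le2|\Pi_0G_0|^2+2\tr(\Pi_0\Sigma)$, which holds because
$n\mu\mu'\preceq\Sigma$. Since $T_{m-1}^p=\bar e_m(\bar e_m/\bar e_{m-1})^{p-m}$,
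all three upper bounds follow.

Part 2: the lower bound in (c). Work in the mixture model. Let $U$ be uniform on
the orthogonal maps fixing $G_1,\dots,G_m$. By rotation invariance,
$P\{G_0\in\cK\}=P\{UG_0\in\cK\}$. Condition on $\Sigma$ and $G_1,\dots,G_m$, and
write
\[
G_0=\Sigma^{1/2}QQ'Z_0+\Sigma^{1/2}(I-QQ')Z_0 .
\]
The two terms are independent. The first lies in the span of $G_1,\dots,G_m$,
where its density is at most $V_m^{-1/2}$. The vector $\Pi_0UG_0$ depends only
on $U$ and the second term. Its density is spherically symmetric and radially
decreasing, so at $y$ it is at most $1/(\omega_{p-r}|y|^{p-r})$. Hence the
conditional density of $UG_0$ at $x$ is at most
\[
V_m^{-1/2}\big/\big(\omega_{p-r}|\Pi_0x|^{p-r}\big).
\]
By Lemmas \ref{det} and \ref{resid}, this bound at $x=UG_0$ is at most
$K^pT_m^{-p/2}$, except with probability $\delta/4$. So \eqref{K} gives
\begin{equation}\label{low}
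P\{G_0\in\cK\}\le\delta/4+\big\{Knt^2/(pT_m)\big\}^{p/2}.
\end{equation}
This is at most $\delta/2$ if $t$ is a small enough multiple of $\sqrt{pT_m/n}$.
Adding the non-coverage probability $\alpha$ finishes (c).

Part 3: the lower bound (b). If $m\ge p$ this is Part 2. Let $1\le m<p$, scale
so that $\kappa_m=1$, and put $\eta=\kappa_{m+1}\le1$. By \eqref{T},
$T_m\ge\eta T_{m-1}$. So Part 2 again suffices unless $\eta<\eta_0$, where
$\eta_0=\eta_0(\delta)$ is small. In that case we find a second spectrum which
needs a larger set but cannot be told apart from the first.

Let $N$ be a sum of independent Bernoulli variables with odds
$\pi_a/(1-\pi_a)=\lambda_a/\sqrt\eta$. Since $\kappa_i$ decreases,
$P\{N=m\pm i\}\le\eta^{i/2}$. Thus $E(N-m)^2\le C\sqrt\eta$, and in particular
$\sum\pi_a(1-\pi_a)\le C\sqrt\eta$. For small $\eta_0$ it follows that exactly
$m$ of the $\pi_a$ exceed $1/2$. The smaller of the odds and their reciprocal is
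at most $4\pi_a(1-\pi_a)$, so
\[
\sum_{a\le m}1/\lambda_a\le C,\qquad\sum_{a>m}\lambda_a\le C\eta .
\]
Add $\eta_0$ to $\lambda_{m+1}$, and mark the new spectrum with a tilde. Then
$\tilde e_{m+1}\ge\eta_0\lambda_1\cdots\lambda_m$, and
\[
e_m\le\tilde e_m\le\lambda_1\cdots\lambda_m\sum_{i\ge0}(C\eta_0)^i
\le2\lambda_1\cdots\lambda_m .
\]
Therefore $\tilde T_m\ge(\eta_0/2)\,T_{m-1}$.

For either spectrum, the Gram matrix of $G_1,\dots,G_m$ is $A_0+B$. Here
$A_0=\sum_{a\le m}\lambda_az_az_a'$, and $B$ is the independent sum over $a>m$.
With $\Lambda_0={\rm diag}(\lambda_1,\dots,\lambda_m)$ and $O$ Haar of order
$m$, the density of $A_0$ on the positive definite cone is
\[
f(A)={\rm const}\cdot(\det A)^{-1/2}\,E\exp\{-\tr(O\Lambda_0^{-1}O'A)/2\}.
\]
This decreases in the matrix order. So the density of $A_0+B$ at $A$ is at least
$f(A)P\{B\prec A\}$, and the total variation distance between $A_0$ and $A_0+B$
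is at most $P\{\tr A_0^{-1}B\ge1\}$. Now $EB\preceq C\eta_0I$. Also
$\tr A_0^{-1}=O_p(1)$, by Lemma \ref{resid} in dimension $m$. So the distance is
at most $\delta/4$ when $\eta_0$ is small.

In the mixture model, the law of $(G_1,\dots,G_m)$ given its Gram matrix does
not depend on the spectrum. So, after the Hunt--Stein reduction,
$P\{\rad\cC\le t\}$ changes by at most $\delta/2$ between the two spectra. Under
the second spectrum it is at most $\alpha+\delta/2$, by \eqref{low}, when $t$ is
a small enough multiple of $\sqrt{pT_{m-1}/n}$.
\end{proof}

\section{Optimal Ellipsoid}

Choose an integer $k$ with $2\le k\le m/5$, and put
\[
j_0=m-5k,\qquad j_1=m-4k,\qquad j_2=m-3k .
\]
Split the indices $j_2+1,\dots,m$ into consecutive blocks $I_1,I_2,I_3$ of size
$k$. For a given $j$, the eigenprojections of $S_j$ are $\Pi_i=u_iu_i'$ for
$1\le i\le r$, together with $\Pi_0$ if $j<p$. Let $p_i$ be their ranks, and put
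$y_i(x)=\log|\Pi_ix|^2-E\log\chi^2_{p_i}$. Define
\[
D_j=\sum_id_i\Pi_i,\qquad\log d_i=E\{y_i(G_{j+1})\mid\Sigma,S_j\}.
\]
For $i\ge1$ this gives $d_i=u_i'\Sigma u_i$. Let $\hat D_j$ be the estimate in
which the expectation is replaced by the average of $y_i(G_l)$ over $l\in I_1$.
Let $\hat D$ have the least determinant among the $\hat D_j$ with
$j_1\le j<j_2$. Finally, set
\[
M=\hat D+\frac1{k\sqrt p}\sum_{l\in I_2}G_lG_l',\qquad
\cE=\{\mu:\ n(\bar X-\mu)'M^{-1}(\bar X-\mu)\le q\}.
\]
Here $q$ is the $\lceil(1-\alpha)(k+1)\rceil$th smallest of $\infty$ and the $k$
numbers $G_l'M^{-1}G_l$, $l\in I_3$. Estimating $u_i'\Sigma u_i$ from held-out
data is due to Abadir, Distaso and \v{Z}ike\v{s} (2014) and Lam (2016).
Calibration by ranks goes back to Wilks (1941). To describe the radius, let
\[
L=\frac1{kp}\sum_{j_1\le j<j_2}\log\det D_j,\qquad
R=\sqrt{p/n}\;e^{L/2},\qquad\rho=\sqrt{p/n}\;e^{EL/2}.
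\]
The law of $L$ depends on $\Sigma$ only through its eigenvalues.

\begin{theorem}\label{sharp}
The coverage of $\cE$ is exactly $\lceil(1-\alpha)(k+1)\rceil/(k+1)$ for all
$(\mu,\Sigma)$. Fix $\epsilon>0$, and let $\min(n,p)\to\infty$ and
$k/\log n\to\infty$. Then, uniformly over all $\Sigma$, all $t>0$ and all sets
$\cC$ based on $n-5k$ observations (and possibly on the eigenvalues),
\[
P\{\rad\cE\le(1+\epsilon)t\}\ \ge\ \Pmin\{\mu\in\cC,\ \rad\cC\le t\}-o(1).
\]
If moreover $k/\sqrt n\to\infty$, then, with the same uniformity,
\[
P\{\rad\cE\le(1+\epsilon)\rho\}\to1,\qquad
\Pmin\{\mu\in\cC,\ \rad\cC\le(1-\epsilon)\rho\}\to0 .
\]
\end{theorem}

By parts (b) and (c) of Theorem \ref{order}, the competitor must give up at
least one observation. We do not know whether a number of order $\log n$ is
needed.

The proof takes five lemmas. The first three evaluate the predictive density in
the mixture model, without computing any integral over the orthogonal group.

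Let $F_j$ be the density of $(G_1,\dots,G_j)$ in that model, evaluated at the
data. It is a function of $s_1,\dots,s_r$, decreasing in each. Write
$\Delta(s)=\prod_{i<l}(s_i-s_l)$. Lebesgue measure on $p\times j$ matrices
induces the measure $e^{J_j}\prod d\log s_i$ on the ordered eigenvalues, where
\[
J_j={\rm const}(j,p)+\frac{|p-j|+1}2\sum_i\log s_i+\log\Delta(s)
\]
(Muirhead, 1982, Chapters 2 and 3). So the density of
$(\log s_1,\dots,\log s_r)$ is $f=F_je^{J_j}$.

\begin{lemma}\label{entropy}
For $j\ge1$, $E|\log F_j+J_j|\le Cr\log(2jp)$.
\end{lemma}

\begin{proof}
Let $\eta=1/(jp)$ and $0\le\tau_1\le\dots\le\tau_r\le\eta$, and replace each
$s_i$ by $s_ie^{-\tau_i}$. Then $F_j$ does not decrease. Each eigenvalue and
each difference $s_i-s_l$ is multiplied by at least $e^{-\eta}$. As $e^{J_j}$
has degree $jp/2$, the value of $f$ is multiplied by at least $e^{-1/2}$. These
$\tau$ fill a volume $\eta^r/r!$. Since $f$ integrates to 1, we get
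$f\le e^{1/2}r!\,(jp)^r$ everywhere.

In the other direction, comparison with a product of Laplace densities gives
\[
-E\log f\le r\log2+\sum_iE|\log(s_i/\lambda_i)| .
\]
Take $\Sigma$ diagonal. By the Courant--Fischer theorem
$s_i\le\sum_{a\ge i}(S_j)_{aa}$, so $Es_i/\lambda_i\le jp$. The same theorem
gives $s_i\ge\lambda_i/\tr B^{-1}$, where $B$ is the leading $i\times i$ block
of $\sum_{l\le j}Z_lZ_l'$. Each diagonal entry of $B^{-1}$ is distributed as
$1/\chi^2_{j-i+1}$, so $E(\lambda_i/s_i)^{1/4}\le Cp$. Hence
$-E\log f\le Cr\log(2jp)$. With the pointwise upper bound on $f$, this proves
the lemma.
\end{proof}

\begin{lemma}\label{incr}
For $j\ge1$, $J_{j+1}-J_j=A_j+B_j$, where $A_j=\frac12\sum_ip_iy_i(G_{j+1})$.
Given $\Sigma,G_1,\dots,G_j$, the variable $A_j$ has mean $\frac12\log\det D_j$
and variance at most $Cp^2$. The $B_j$ are independent of one another, their
laws do not depend on $\Sigma$, and $\Var B_j\le Cp^2$.
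\end{lemma}

\begin{proof}
We use a classical identity. For a symmetric $S$ in dimension $d$, the value
$|\det(x,Sx,\dots,S^{d-1}x)|$ is the Vandermonde product of the eigenvalues
times the product of the absolute coordinates of $x$ in an eigenbasis. It is
unchanged when $S$ is replaced by $S+xx'$, because each column changes by a
combination of earlier columns.

Apply this with $S=S_j$ and $x=G_{j+1}$, on the range of $S_{j+1}$. For
$j\ge p$,
\[
\Delta(s)\prod|u_i'x|=\Delta(w)\prod w_i^{1/2}|\theta_i|,\qquad
\prod s_i=\Big(1-\sum\theta_i^2\Big)\prod w_i .
\]
For $j<p$, the matrix $S_j$ has one zero eigenvalue on that range, and
\[
\Delta(s)\,|\Pi_0x|\prod s_i|u_i'x|=\Delta(w)\prod w_i^{1/2}|\theta_i|,\qquad
\prod w_i=|\Pi_0x|^2\prod s_i .
\]
Substitution gives the decomposition, with
\[
B_j={\rm const}(j,p)-\sum_i\log|\theta_i|-a\log\Big(1-\sum_i\theta_i^2\Big),
\qquad a=\frac{j-p+1}2 ,
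\]
where the last term is present only for $j\ge p$.

By \eqref{quad}, each $y_i(x)$ and each $\log|\theta_i|$ has bounded variance.
The last term is $a$ times the logarithm of a Beta$(a,p/2)$ variable. Its
variance is $a^2\sum_{l\ge0}\{(a+l)^{-2}-(a+p/2+l)^{-2}\}\le p$. Finally, $B_j$
is independent of $(S_{j+1},G_{j+2},G_{j+3},\dots)$, and these determine all
later $B$'s.
\end{proof}

\begin{lemma}\label{pred}
If $\min(n,p)\to\infty$ and $k/\log n\to\infty$, then in the mixture model
\[
\frac2{kp}\log\frac{F_{j_1}}{F_{j_2}}=L+\log(2\pi e)+o_p(1).
\]
Moreover $\Var L\le Cn/k^2$.
\end{lemma}

\begin{proof}
The conditionally centered $A_j$ are martingale differences. So Lemma \ref{incr}
gives
\begin{equation}\label{sum}
J_{j_2}-J_{j_1}=kpL/2+\beta+Y,\qquad EY^2\le Ckp^2,
\end{equation}
where the constant $\beta=\sum EB_j$ does not depend on $\Sigma$. By Lemma
\ref{entropy}, the left side differs from $\log(F_{j_1}/F_{j_2})$ by
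\[
O_p\{\min(n,p)\log(2np)\}=O_p(p\log n)=o_p(kp).
\]
To find $\beta$, take $\Sigma=I$. Then $L=0$ and
$2\log(F_{j_1}/F_{j_2})=kp\log2\pi+\chi^2_{kp}$. So
$2\beta/(kp)\to\log(2\pi e)$, which proves the first claim.

For fixed $\Sigma$, $J_j$ is a symmetric function of $j$ independent vectors.
The Efron--Stein inequality and Lemma \ref{incr} give
$\Var J_j\le jE\Var(J_j\mid G_1,\dots,G_{j-1})\le Cjp^2$. Now use \eqref{sum}.
\end{proof}

The next lemma converts a set with any fixed positive coverage into a density
that is large at all the later observations. Smoothing by reverse
hypercontractivity is the device of Liu, van Handel and Verd\'u (2020). Since
$\Sigma$ is unknown, we use $k$ of the observations as the smoothing noise. The
inequality needed is the following (Borell, 1982; Mossel et al., 2006). If $G$
and $\tilde G$ are independent with the same centered normal law $\gamma$, and
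$0<a<1$, then
\begin{equation}\label{borell}
P\{G\in A,\ aG+\sqrt{1-a^2}\,\tilde G\in B\}\ge\{\gamma(A)\gamma(B)\}^{1/(1-a)} .
\end{equation}

\begin{lemma}\label{converse}
Under the conditions of Lemma \ref{pred}, let $\cK=\cK(G_1,\dots,G_{j_0})$ have
volume at most $v=\omega_p(\sqrt n\,t)^p$. For fixed $\epsilon>0$,
\[
P\{G_0\in\cK\}\le P\{R\le e^{5\epsilon}t\}+o(1).
\]
\end{lemma}

\begin{proof}
Let $a_h=e^{-h\epsilon}$, and define
\[
g(x)=\sum_{h\ge1}\frac{2^{-h}a_h^p}{kv}\sum_{j_0<l\le j_1}
1\Big\{a_hx+\sqrt{1-a_h^2}\,G_l\in\cK\Big\}.
\]
This function depends only on $G_1,\dots,G_{j_1}$, and $\int g\le1$. Therefore
$(F_{j_1}/F_{j_2})\prod_{j_1<i\le j_2}g(G_i)$ has mean at most 1 in the mixture
model. So, except with probability $e^{-k}$,
\begin{equation}\label{lr}
\log(F_{j_1}/F_{j_2})\le k-\sum_{j_1<i\le j_2}\log g(G_i).
\end{equation}

Fix $\delta\in(0,1)$. Condition on the realized $\Sigma$ and on
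$G_1,\dots,G_{j_0}$. Let $\gamma=\cN_p(0,\Sigma)$, and suppose that
$\gamma(\cK)\ge\delta$. Define $\beta\in(0,1)$ by
$\beta^{1-a_1}=2^{-1/\epsilon}\delta$, and put
\[
{\cal A}_h=\Big\{x:\ P\Big(a_hx+\sqrt{1-a_h^2}\,\tilde G\in\cK\Big)<\beta\Big\},
\qquad\tilde G\sim\gamma .
\]
By \eqref{borell},
$\beta\gamma({\cal A}_h)\ge\{\delta\gamma({\cal A}_h)\}^{1/(1-a_h)}$. Hence
$\gamma({\cal A}_h)^{a_h}\le\beta^{1-a_h}/\delta\le2^{-1/\epsilon}$. As
$1/a_h\ge h\epsilon$, this gives $\gamma({\cal A}_h)\le2^{-h}$.

For $j_1<i\le j_2$, let $h_i$ be the least $h$ with $G_i\notin{\cal A}_h$. The
$h_i$ are independent, with mean at most 2 and bounded variance. So
$\sum h_i\le3k$ with probability $1-O(1/k)$. Given $G_i$, the inner sum in
$g(G_i)$ at $h=h_i$ is binomial with mean at least $k\beta$. All $k$ of these
sums are at least $k\beta/2$, except with probability $ke^{-k\beta/8}$. On these
events, for large $p$,
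\[
-\frac1k\sum_i\log g(G_i)\le\log v+3(\epsilon p+\log2)+\log(2/\beta)
\le\log v+4\epsilon p .
\]
Now $(2/p)\log v\le\log(2\pi e\,nt^2/p)$. Combining this with \eqref{lr} and
Lemma \ref{pred} shows that
$P\{\gamma(\cK)\ge\delta,\ R>e^{5\epsilon}t\}\to0$. Finally,
$P\{G_0\in\cK\}\le\delta+P\{\gamma(\cK)\ge\delta\}$, and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{upper}
If $\min(n,p)\to\infty$ and $k/\log n\to\infty$, then
$\rad\cE\le\{1+o_p(1)\}R$.
\end{lemma}

\begin{proof}
At most $n^2$ numbers $\log d_i$ are estimated. By \eqref{quad} and Bernstein's
inequality, the largest error is $o_p(1)$. Condition on the contrasts up to the
end of $I_1$, and let $D$ be $D_j$ at the selected index. Then
$p^{-1}\log\det D\le L+o_p(1)$. Also $M$ lies, in the matrix order, within
factors $1\pm o_p(1)$ of
\[
M_0=D+\tau\sum_{l\in I_2}G_lG_l',\qquad\tau=1/(k\sqrt p).
\]
By \eqref{quad}, $\tr D^{-1}\Sigma\le Cp$. Consequently
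\[
\log\det M_0-\log\det D\le\tau\sum_{l\in I_2}G_l'D^{-1}G_l=O_p(\sqrt p).
\]
We have $(\rad\cE)^2=(q/n)(\det M)^{1/p}$, so it remains to show
$q\le p+o_p(p)$. This follows if $G'M_0^{-1}G\le p+o_p(p)$ for a new
$G\sim\cN_p(0,\Sigma)$, by Markov's inequality for the number of exceedances in
$I_3$.

The block $I_2$ is there to make this form concentrate. Let $N_i$ be
$\Sigma^{1/2}M_0^{-1}\Sigma^{1/2}$ computed with only the first $i$ members of
$I_2$. These matrices decrease with $i$. For a new standard normal vector $Z$,
\[
\tr N_i-\tr N_{i+1}=\frac{\tau Z'N_i^2Z}{1+\tau Z'N_iZ}.
\]
By the Cauchy--Schwarz inequality, the conditional mean of the right side is at
least
\[
\frac{\tau(\tr N_i^2)^2}{\tr N_i^2+\tau(\tr N_i^2\tr N_i+2\tr N_i^3)}
\ge\frac{\tau\tr N_i^2}{1+3\tau\tr N_0}.
\]
Summing over $i$ gives $k\tau E\tr N_k^2\le(1+3\tau\tr N_0)\tr N_0$. Thus
$E\tr N_k^2\le C(p^{3/2}+p^2/k)=o(p^2)$, and so
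\begin{equation}\label{conc}
G'M_0^{-1}G=\tr N_k+o_p(p).
\end{equation}

Fix $\epsilon>0$, and consider the events
\[
\sum_{1\le i\le r}(u_i'G)^2/d_i\le e^\epsilon r,\qquad
|\Pi_0G|^2/d_0\le e^\epsilon(p-r),
\]
the second only if $r<p$. The first has probability at least $1-e^{-\epsilon}$,
by Markov's inequality. In the second, the logarithm of the left side has mean
at most $\log(p-r)$ and bounded variance. So its probability is at least
$\epsilon^2/(C+\epsilon^2)$, by Cantelli's inequality. Symmetric convex sets are
positively correlated under a centered normal law (Royen, 2014). Hence
$\{G'D^{-1}G\le e^\epsilon p\}$ has probability bounded away from 0. This event
is independent of $N_k$, and $G'M_0^{-1}G\le G'D^{-1}G$. So \eqref{conc} forces
$P\{\tr N_k>e^{2\epsilon}p\}\to0$, and a second use of \eqref{conc} finishes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
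Given $M$, the rank of $G_0'M^{-1}G_0$ among itself and the $k$ values from
$I_3$ is uniform. This gives the coverage. The reduction \eqref{K} turns a
competitor with $n-5k=j_0+1$ observations into a set covered by Lemma
\ref{converse}. Therefore
\[
\Pmin\{\mu\in\cC,\ \rad\cC\le t\}\le P\{R\le e^{5\epsilon}t\}+o(1)
\]
for every $\epsilon>0$. With Lemma \ref{upper}, this proves the first
comparison. If $k/\sqrt n\to\infty$, Lemma \ref{pred} gives $R/\rho\to1$ in
probability, and the last two statements follow.
\end{proof}

\section{Some formulas for the optimal radius}

The quantities \eqref{T} also determine the sharp radius. They do so exactly
when $n$ and $p$ have different orders, and within a factor $\sqrt{1+e}$ in all
cases. Define
\[
\Gamma(y)=e^yy^{-y}(1-y)^{-(1-y)}\quad(0\le y\le1),\qquad
\Gamma(y)=e\,(1-1/y)^{y-1}\quad(y\ge1).
\]
Then $\Gamma(0)=\Gamma(\infty)=1$, and the maximum of $\Gamma$ is $1+e$.

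\begin{theorem}\label{formula}
Let $\min(n,p)\to\infty$, $n/p\to y\in[0,\infty]$, $k/\log n\to\infty$ and
$k=o(n)$. Let $\bar T$ be the geometric mean of $T_j$ over $j_1\le j<j_2$. Then
\[
\inf_\Sigma\frac{n\rho^2}{p\bar T}\to1,\qquad
\sup_\Sigma\frac{n\rho^2}{p\bar T}\to\Gamma(y).
\]
\end{theorem}

\begin{proof}
Put $\ell_j=E\log V_j$. For $j<p$ we have
$|\Pi_0G_{j+1}|^2=\pdet S_{j+1}/\pdet S_j$ and $W_{j+1}/W_j\sim\chi^2_{p-j}$. So
$E\log d_0=\ell_{j+1}-\ell_j$, and
\[
E\log\det D_j=\ell_j+(p-r)(\ell_{j+1}-\ell_j)+\xi_j,\qquad
\xi_j=\sum_{i=1}^rE\log d_i-\ell_j .
\]
Sum over $j_1\le j<j_2$, and replace each $\ell_j$ by $\log\bar e_{\min(j,p)}$.
By Lemma \ref{det} and summation by parts, the error is
$O\{(k+p)\log\min(n,p)\}=o(kp)$. Thus
\[
\log\frac{n\rho^2}{p\bar T}=\frac1{kp}\sum_j\xi_j+o(1).
\]
Hadamard's inequality and $Q'\Sigma^2Q\succeq(Q'\Sigma Q)^2$ give
$\prod_{i=1}^rd_i\ge\det(Q'\Sigma^2Q)/V_j\ge V_j$. So $\xi_j\ge0$, with equality
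for $\Sigma=I$. This proves the first limit.

For the second, write $\xi_j=\sum_{i=1}^rE\log(d_i/s_i)+E\log W_j$. We show that
\begin{equation}\label{ds}
\sum_{i=1}^rE\log(d_i/s_i)\le r\log j-2\log(j)_r+C\log(r+2),
\end{equation}
and that one $\Sigma$ attains this within $O\{\log(r+2)\}$ for all the $j$
concerned. This suffices by \eqref{W}, since Stirling's formula gives
$\{\binom prj^r/(j)_r\}^{1/p}\to\Gamma(y)$.

We have $d_i/s_i=E(H_i-H_{i-1}\mid S_j)$, with $H_0=0$. Lemma \ref{pc} gives
$EH_l\le l/(j-l-1)$ for $l\le r_0=\min(r,j-2)$. The increments of this bound are
$(j-1)/c_i$, where $c_i=(j-i)(j-i-1)$ decreases in $i$. Summation by parts
yields $\sum_{i\le r_0}c_iE(d_i/s_i)\le r_0(j-1)$. By Jensen's inequality,
\[
\sum_{i\le r_0}E\log(d_i/s_i)\le\sum_{i\le r_0}\log\frac{j-1}{c_i}
\le r_0\log j-2\log(j)_{r_0}+3\log(r_0+1).
\]
At most two indices remain, and only when $j\le r+1$. Each contributes at most
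$E\log H_r+C\le C\log(r+2)$, again by Lemma \ref{pc}. This proves \eqref{ds}.

Now fix $n$, $p$ and the $Z_i$. Take $\Sigma$ diagonal with $\lambda_a=\eta^a$,
and let $\eta\to0$. For $i\le l<a$, the square of the $a$th coordinate of $u_i$
is at most $(S_j)_{aa}/s_l\to0$. So the span of $u_1,\dots,u_l$ has a basis
whose $i$th member differs from the $i$th coordinate vector by $o(1)$, and only
in coordinates beyond $l$. Hotelling's form does not depend on the basis or its
scaling. Hence $H_l$ tends to the Hotelling form $\tilde H_l$ of the first $l$
coordinates of the $Z$'s. The usual regression decomposition gives
\[
E\log(\tilde H_i-\tilde H_{i-1})-E\log\chi^2_1
=E\log\chi^2_{j+1}-E\log\chi^2_{j-i+2}-E\log\chi^2_{j-i+1}.
\]
The sum of the right side over $i\le r$ is
$r\log j-2\log(j)_r+O\{\log(r+2)\}$. Finally, $H_i-H_{i-1}=(d_i/s_i)\chi^2_1$,
and $d_i/s_i\ge1/\tr(\Sigma^{-1}S_j)=1/\chi^2_{jp}$. So the negative parts of
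the logarithms are uniformly integrable, and Fatou's lemma shows that \eqref{ds}
is attained as claimed for small $\eta$.
\end{proof}

In the standard setting of random matrix theory, no observations need be given
up. Suppose that $n/p\to y\in(0,\infty)$ with $y\ne1$. Suppose also that the
eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$, and that
their empirical distribution converges. For $j/p\to y$, the spectral
distribution of $S_j/j$ then tends to a compactly supported law $\nu$,
continuous on $(0,\infty)$.

Complete $u_1,\dots,u_r$ to an orthonormal basis, with $s_i=0$ for $i>r$. Ledoit
and P\'ech\'e (2011; Theorem 1.4 of the arXiv version) prove that for $x>0$,
almost surely,
\begin{equation}\label{LP}
\frac1p\sum_{i=1}^pu_i'\Sigma u_i\,1\{s_i/j\le x\}\to\int_{[0,x]}d_*\,d\nu .
\end{equation}
Here $d_*(x)=x/|1-y^{-1}-y^{-1}x\,m_\nu(x)|^2$ for $x>0$, where $m_\nu$ is the
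boundary value of the Stieltjes transform $\int(s-z)^{-1}d\nu(s)$. For $y<1$,
the value $d_*(0)$ is fixed by $\int d_*\,d\nu=\lim\tr\Sigma/p$.

\begin{corollary}
In this setting take $k=\lfloor n^{2/3}\rfloor$, and let
$\rho_*^2=(p/n)\exp\int\log d_*\,d\nu$. For every $\epsilon>0$ and all sets
$\cC$ based on the same $n$ observations as $\cE$,
\[
P\{\rad\cE\le(1+\epsilon)\rho_*\}\to1,\qquad
\Pmin\{\mu\in\cC,\ \rad\cC\le(1-\epsilon)\rho_*\}\to0 .
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{sharp} at the sample sizes $n$ and $n+5k$. It then suffices
to show that $p^{-1}E\log\det D_j\to\int\log d_*\,d\nu$ whenever $j/p\to y$.
Constants may now depend on $y$ and on the bounds for the spectrum.

If $y<1$, then $|\Pi_0G_{j+1}|^2/\tr(\Pi_0\Sigma)$ has conditional variance
$O(1/p)$. By \eqref{quad}, $d_0=\{1+o(1)\}\tr(\Pi_0\Sigma)/(p-j)$, and this
tends to $d_*(0)$ by \eqref{LP}. For the other terms, \eqref{LP} gives only
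local averages of $d_i=u_i'\Sigma u_i$. We show that most $d_i$ are near those
averages.

Choose the signs and the completion of the basis at random. Given the
eigenvalues, $(u_1,\dots,u_p)$ then has Haar density proportional to
$\exp(-\frac12\sum s_iu_i'\Sigma^{-1}u_i)$. Put $a_{il}=u_i'\Sigma^{-1}u_l$ and
$b_{il}=u_i'\Sigma u_l$. Under rotation in the plane of $u_i$ and $u_l$, the
derivative of $b_{il}$ is $d_l-d_i$, and that of $d_l-d_i$ is $-4b_{il}$.
Integration by parts applied to their product gives
\[
E\{(d_l-d_i)^2\mid s\}=E\{4b_{il}^2+(s_i-s_l)a_{il}b_{il}(d_l-d_i)\mid s\}.
\]
Since $\sum_{i,l}(a_{il}^2+b_{il}^2)\le Cp$, we obtain
$E\sum_{i,l}(d_i-d_l)^2/(1+|s_i-s_l|)\le Cp$. Define
\[
z_h=2^hp^{-2}\,E\sum_{i,l}(d_i-d_l)^2\,1\{|s_i-s_l|\le2^{-h}j\},\qquad h\ge1 .
\]
The sum of $z_h$ over $2^h\le j$ is then at most $C$. From any subsequence,
extract a further one along which every $z_h$ has a limit $z_h^*$. These limits
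are summable, so $z_h^*\to0$.

Divide $(0,\infty)$ into dyadic cells of length $2^{-h}$, and assign $i\le r$ to
the cell containing $s_i/j$. Let $\bar d_i$ be the average of the $d_l$ in that
cell. Only $C2^h$ cells meet the support of $\nu$, and the others hold $o(p)$
indices. Fix $\eta>0$. The cells holding fewer than $\eta2^{-h}p$ indices hold
at most $C\eta p+o(p)$ in all. In a cell with $N$ indices,
$\sum(d_i-\bar d_i)^2=(2N)^{-1}\sum_{i,l}(d_i-d_l)^2$. Hence
\[
\limsup\,p^{-1}E\sum_{i=1}^r(d_i-\bar d_i)^2\le C\eta+z_h^*/\eta .
\]
By \eqref{LP}, $p^{-1}\sum_{i=1}^r\log\bar d_i\to\int_{(0,\infty)}\log d_{*h}\,d\nu$,
where $d_{*h}$ is the $\nu$-average of $d_*$ on each cell. As $h\to\infty$,
$d_{*h}\to d_*$ almost everywhere. All these quantities lie in a fixed compact
subset of $(0,\infty)$, where the logarithm is Lipschitz. Let $h\to\infty$, and
then $\eta\to0$.
\end{proof}

For example, if $\Sigma=I$ and $n=2p$, then $\rho_*^2=p/n$. The radius of
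Hotelling's ellipsoid is asymptotically $(2/\sqrt e)\rho_*$, so its volume is
too large by a factor that grows exponentially in $p$.

\section*{References}
\begin{small}
\begin{description}
\item Abadir, K. M., Distaso, W. and \v{Z}ike\v{s}, F. (2014). Design-free
estimation of variance matrices. {\it J. Econometrics} 181.
\item Abbott, J. H. and Rosenblatt, J. I. (1962). Two stage estimation with one
observation on the first stage. {\it Ann. Inst. Statist. Math.} 14.
\item Borell, C. (1982). Positivity improving operators and hypercontractivity.
{\it Math. Z.} 180.
\item Darroch, J. N. (1964). On the distribution of the number of successes in
independent trials. {\it Ann. Math. Statist.} 35.
\item Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix
approximation and projective clustering via volume sampling. {\it Theory of
Computing} 2.
\item Efron, B. (2006). Minimum volume confidence regions for a multivariate
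normal mean vector. {\it J. Roy. Statist. Soc. B} 68.
\item Gao, C., Shan, L., Srinivas, V. and Vijayaraghavan, A. (2025). Computing
high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
\item Gerard, D. (2026). Constructing and extending $n=1$ Bayesian confidence
intervals for location parameters in location-scale families. arXiv:2607.25007.
\item Hooper, P. M. (1982). Invariant confidence sets with smallest expected
measure. {\it Ann. Statist.} 10.
\item Lam, C. (2016). Nonparametric eigenvalue-regularized precision or
covariance matrix estimator. {\it Ann. Statist.} 44.
\item Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample
covariance matrix ensembles. {\it Probab. Theory Related Fields} 151.
arXiv:0911.3010.
\item Liu, J., van Handel, R. and Verd\'u, S. (2020). Second-order converses via
reverse hypercontractivity. {\it Math. Statist. Learning} 2.
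\item Mossel, E., O'Donnell, R., Regev, O., Steif, J. and Sudakov, B. (2006).
Non-interactive correlation distillation, inhomogeneous Markov chains, and the
reverse Bonami--Beckner inequality. {\it Israel J. Math.} 154.
\item Muirhead, R. J. (1982). {\it Aspects of Multivariate Statistical Theory}.
Wiley.
\item Portnoy, S. (2017). Some theorems on optimality of a single observation
confidence interval for the mean of a normal distribution. arXiv:1702.05545.
\item Portnoy, S. (2019). Invariance, optimality, and a 1-observation confidence
interval for a normal mean. {\it Amer. Statist.} 73.
\item Portnoy, S. and DasGupta, A. (2024). Valid confidence intervals for
$\mu,\sigma$ when there is only one observation available. {\it Sankhy\=a A}.
\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture
extended to some multivariate gamma distributions. {\it Far East J. Theor.
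Statist.} 48.
\item Tseng, Y.-L. and Brown, L. D. (1997). Good exact confidence sets for a
multivariate normal mean. {\it Ann. Statist.} 25.
\item Wilks, S. S. (1941). Determination of sample sizes for setting tolerance
limits. {\it Ann. Math. Statist.} 12.
\end{description}
\end{small}

\end{document}
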